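# What-if simulation of stochastic differential equations from sample paths: the minimax exponent for a change of volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately sample paths of a stochastic differential equation (SDE) can predict what would happen under a different volatility. The SDE lives on $\mathbb R^d$, has additive noise of known constant covariance, and has an unknown bounded measurable drift depending on time and state. The data are $H$ independent paths, each observed at $N=H^{\nu+o(1)}$ equally spaced times, where $0<\nu\le\infty$. When the volatility is multiplied by $\kappa\ne1$, we prove that the minimax error for the mean of a terminal coordinate is $H^{-\gamma_*+o(1)}$, where
$$\gamma_*=\min\Big\{\frac12,\ \frac2{d+2},\ \frac1{\kappa^2},\ \frac\nu2\Big\}.$$
The same accuracy is attained for every Lipschitz terminal payoff and every known bounded feedback control, although the drift itself admits no uniformly consistent estimator. When $\kappa=1$ and there is no control, the sample mean has error of order $H^{-1/2}$ in every dimension. An arbitrarily small change of volatility therefore brings a curse of dimensionality. Its cause is a fine-scale ratchet in the drift that no single path can detect. Finally, we construct one fitted SDE whose what-if simulations attain the exponent for polynomially many payoffs and controls at once.

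## 1 Introduction

A main use of simulation is to study conditions that have not occurred, as in a stress test at higher volatility. When the equation is known, one changes its diffusion coefficient and runs Monte Carlo. When only sample paths are available, it is unclear how well this can be done.

Data-driven path generators reproduce the observed law (Kidger et al., 2021; Liu et al., 2025). Gao, Zha and Zhou (2025) generate increments with conditional diffusion models and bound the Kullback–Leibler (KL) error of the resulting paths. They argue that synthetic paths can be useful without improving estimates of the coefficients. They leave what-if analysis open, giving a 10% rise in volatility as the example.

That task is different in kind from reproducing the data. The observed and counterfactual path laws are mutually singular, so real paths cannot be reweighted by a likelihood ratio. One might instead estimate the drift and simulate again, but without smoothness the drift cannot be recovered.

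We solve the problem, at the level of the exponent, for additive noise of known constant covariance and bounded measurable drift. The main contributions are as follows.

- First, we construct an estimator of counterfactual terminal payoffs that converges at a polynomial rate with no smoothness of the drift. It works on all of $\mathbb R^d$, from a fixed initial state, and with discrete observations.

- Second, we prove that its exponent is optimal for every $\kappa\ne1$, even for the mean of one coordinate. Four separate obstructions produce the four terms of $\gamma_*$.

- Third, we identify the mechanism behind the term $2/(d+2)$. We build a random drift whose fine structure cancels, to any prescribed order, in the law of one path at the observed volatility. At any other volatility it transports mass. A curse of dimensionality persists for drifts with a fixed Lipschitz constant.

- Finally, we turn the estimator into a path generator and use it to select among feedback controls under stress.

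This work is related to several lines of research. The guarantees of Gao et al. (2025), and the path KL bounds of Zhao, Liu and Guibert (2026) for jump diffusions, concern the observed law on the grid. Proposition 4 shows that accuracy for this law, to any polynomial order in total variation, does not ensure what-if accuracy beyond $N^{-1/2-o(1)}$. Drift estimation from independent paths is studied by Comte and Genon-Catalot (2020), Denis, Dion-Blanc and Martinez (2021) and Huang (2026), with rates that rely on smoothness. Sokol and Hansen (2014) study the meaning and identification of interventions in SDEs. We know of no earlier minimax result for an intervention on the volatility.

For the upper bound, we follow the higher-order influence function scheme of Robins et al. (2008): a pilot estimate, then linear and bilinear corrections. Weighting by a ratio of marginal densities is standard in off-policy evaluation (Kallus and Uehara, 2020), where failure of overlap is known to affect rates (Mou et al., 2023). A change of rate with dimension is familiar for quadratic functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995).

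For the lower bounds, we use moment matching (Lepski, Nemirovski and Spokoiny, 1999) and the Rademacher–Menshov dyadic splitting of a triangle. Transport by an oscillating drift of mean zero is known as stochastic Stokes drift, or a Brownian ratchet (Jansons and Lythe, 1998; Reimann, 2002). The new step is to hide such a ratchet from each individual path, whose own increments would otherwise reveal it.

Section 2 formulates the problem and gives the estimator. Section 3 states the error bounds. Section 4 treats generation and policy selection, and Section 5 concludes. The main proofs are in the appendices.

## 2 Problem Formulation and Methodology

**Notation.** Points of $(0,1)\times\mathbb R^d$ are written $z=(t,x)$ and $z'=(t',x')$. Integrals with no stated domain are over this set. We put
$$|z|_*=\sqrt{|t|}+|x|,\qquad \omega(z)=e^{|x|^2/2t}.$$
The density of $\mathcal N(0,vI_d)$ is $g_v$, and $e_1$ is the first basis vector. We write $A\lesssim A'$ if $A\le CA'$ for a constant $C$, and $A\asymp A'$ if both directions hold. The $L^2$ norm of a random variable is $\|\cdot\|_2$.

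### 2.1 Problem Formulation

Fix $B>0$. Let $\mathcal M$ be the set of Borel maps $\mu:[0,1]\times\mathbb R^d\to\mathbb R^d$ with $|\mu|\le B$. The *target* SDE is
$$dX_t=\mu(t,X_t)\,dt+dW_t,\qquad X_0=0,\quad t\in[0,1],\tag{1}$$
with $\mu\in\mathcal M$ unknown. A known invertible constant diffusion matrix, another initial state and another horizon reduce to (1) by a change of variables.

Given $\kappa>0$ and a known feedback control $c\in\mathcal M$, the *what-if* SDE is
$$dY_t=(\mu+c)(t,Y_t)\,dt+\kappa\,dW_t,\qquad Y_0=0.\tag{2}$$
Both equations have unique strong solutions (Veretennikov, 1981). For a 1-Lipschitz payoff $f$, the quantity of interest is
$$\theta(\mu)=\mathbb E f(Y_1).$$

We observe $H$ independent paths of (1) at the times $k\Delta$, $0\le k\le N$, where $\Delta=1/N$. The value $N=\infty$ means that whole paths are observed. The minimax risk is
$$\mathcal R(H,N)=\inf_{\hat\theta}\sup_{\mu\in\mathcal M}\mathbb E|\hat\theta-\theta(\mu)|.$$

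No estimator of $\mu$ is uniformly consistent over $\mathcal M$ in local $L^2$ norm. Indeed, let $\mu=\pm Be_1$ with independent signs on $m$ equal time intervals. The information about each sign is of order $H/m$, which vanishes as $m\to\infty$.

### 2.2 Review of Duhamel's Formulas

For a bounded drift $b$ in place of $\mu$, let $p_b(t,\cdot)$ and $q_b(t,\cdot)$ be the densities of $X_t$ and $Y_t$. Let $u_b(t,x)=\mathbb E[f(Y_1)\mid Y_t=x]$. Put $\Gamma_v(\tau,x)=-\nabla g_{v\tau}(x)\mathbf 1_{\tau>0}$ and
$$F_v\phi(z')=\int\Gamma_v(z'-z)\cdot\phi(z)\,dz,\qquad F_v^*\psi(z)=\int\Gamma_v(z'-z)\psi(z')\,dz'.$$
Duhamel's formulas read
$$\begin{aligned}
p_b&=g_t+F_1(p_bb),\\
q_b&=g_{\kappa^2t}+F_{\kappa^2}\big(q_b(b+c)\big),\\
\nabla u_b&=g_{\kappa^2(1-t)}*\nabla f+F^*_{\kappa^2}\big((b+c)\cdot\nabla u_b\big).
\end{aligned}\tag{3}$$
They are solved by their Neumann series (see Portenko, 1990). They imply the perturbation identity
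$$\theta(b)-\theta(b')=\int q_b\,(b-b')\cdot\nabla u_{b'}.\tag{4}$$

### 2.3 A Second-Order Estimator

Let $N<\infty$. If whole paths are observed, subsample them with $N=H$. Write $\lfloor t\rfloor$ for the last grid time at or before $t$, and set
$$\bar X_t=X_{\lfloor t\rfloor},\qquad V_t=(X_{\lfloor t\rfloor+\Delta}-X_{\lfloor t\rfloor})/\Delta.$$
For a tuning exponent $\gamma>0$, define a local resolution and a region covered by the data:
$$r(z)=(\omega(z)/H)^{\gamma/2},\qquad \mathcal D=\{z:r(z)^2\le t\}.$$

A *dyadic cube* of side $\ell=2^{-i}$, $i\ge0$, is the product of a dyadic time interval of length $\ell^2$ and a dyadic spatial cube of side $\ell$. The maximal cubes $Q$ with $\ell_Q\le\inf_Qr$ partition space-time. Call such a cube *good* if it contains a point where $r\le\sqrt t/\log H$.

> **Algorithm 1.** Split the paths into folds $0,1,2$ of size $n=\lfloor H/3\rfloor$.
>
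> **1. Pilot.** For each good cube, compute from fold 0
> $$Z_Q=\frac1n\sum_i\int_0^1\mathbf 1_Q(t,\bar X^i_t)V^i_t\,dt,\qquad O_Q=\frac1n\sum_i\int_0^1\mathbf 1_Q(t,\bar X^i_t)\,dt.$$
> On $Q$, let $\hat\mu$ be the projection of $Z_Q/O_Q$ onto the ball of radius $B+1$, with $0/0=0$. Off the good cubes, let $\hat\mu=0$.
>
> **2. Weights.** Let $\hat p,\hat q,\hat u$ correspond to $\hat\mu$, and let $\rho=\hat q/\hat p$. Set
> $$L=\rho\nabla\hat u,\qquad K(z,z')=\big[\rho(z)\Gamma_{\kappa^2}(z'-z)-\rho(z')\Gamma_1(z'-z)\big]\frac{\nabla\hat u(z')^\top}{\hat p(z')}.$$
> Let $L^\circ=L\mathbf 1_{\mathcal D}$. Let $K^\circ=K$ where $z,z'\in\mathcal D$ and $t'-t\ge(r(z)^2+r(z')^2)^2$, and $K^\circ=0$ elsewhere.
>
> **3. Correction.** For $j=1,2$, form the residual measure of fold $j$,
> $$M_j(dz)=\frac1n\sum_i\big(V^i_t-\hat\mu(t,\bar X^i_t)\big)\,\delta_{\bar X^i_t}(dx)\,dt.$$
> Return
> $$\hat\theta=\theta(\hat\mu)+\int L^\circ\cdot dM_1+\iint M_1(dz)^\top K^\circ(z,z')M_2(dz').$$

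The pilot drift may be wrong by a constant almost everywhere. Its densities nevertheless have accuracy of about $r$, relative to their Gaussian envelopes. The two corrections reduce the error to about $r^2$.

## 3 Error Analysis

### 3.1 Upper Bound

**Proposition 1.** *Let $0<\gamma<\min\{1/2,\,2/(d+2),\,\kappa^{-2}\}$ and $\varepsilon>0$. There is $H_0=H_0(d,B,\kappa,\gamma,\varepsilon)$ such that, for $H\ge H_0$ and $N\ge H^{2\gamma}$, Algorithm 1 satisfies*
$$\sup_{\mu\in\mathcal M}\mathbb E|\hat\theta-\theta(\mu)|\le H^{-\gamma+\varepsilon}$$
*for every 1-Lipschitz $f$ and every $c\in\mathcal M$.*

The proof is in Appendix A.

### 3.2 Lower Bounds

In this subsection $f(x)=x_1$ and $c=0$. The first two bounds hold for continuous observation, and hence for every $N$. Proofs are in Appendix B.

**Proposition 2.** *For every $\kappa>0$, $\ \mathcal R(H,\infty)\ge H^{-\min\{1/2,\,\kappa^{-2}\}-o(1)}$.*

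**Proposition 3.** *For $\kappa\ne1$, $\ \mathcal R(H,\infty)\ge H^{-2/(d+2)-o(1)}$. If $d>6$ and $\mathcal M$ is restricted to drifts that are $B$-Lipschitz in $x$, the minimax risk is at least $H^{-6/(d+6)-o(1)}$.*

The Lipschitz class satisfies the coefficient conditions of Gao et al. (2025, Assumption 1(a)).

**Proposition 4.** *Let $\kappa\ne1$ and $\varepsilon,A>0$. For all large $N$ there are $\mu_0,\mu_1\in\mathcal M$ whose path laws on the grid are within $N^{-A}$ in total variation, while*
$$|\theta(\mu_1)-\theta(\mu_0)|\ge N^{-1/2-\varepsilon}.$$

### 3.3 The Minimax Exponent

We now state the main result.

**Theorem 1.** *Fix $d\ge1$, $B>0$ and $\kappa>0$. Suppose $H\to\infty$ and $\log N/\log H\to\nu\in(0,\infty]$. Let*
$$\gamma_*=\min\Big\{\frac12,\ \frac2{d+2},\ \frac1{\kappa^2},\ \frac\nu2\Big\}.$$
*Then $\mathcal R(H,N)\le H^{-\gamma_*+o(1)}$, uniformly over 1-Lipschitz $f$ and $c\in\mathcal M$. If $\kappa\ne1$, $f(x)=x_1$ and $c=0$, then*
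$$\mathcal R(H,N)=H^{-\gamma_*+o(1)}.$$

*Proof.* For the upper bound, let $\gamma\uparrow\gamma_*$ in Proposition 1. Propositions 2 and 3 give the first three lower bounds. If $\nu<\infty$, choose $A>1/\nu$ in Proposition 4. The two laws of $H$ paths are then within $HN^{-A}\to0$ in total variation, so $\mathcal R(H,N)\gtrsim N^{-1/2-\varepsilon}$. ∎

The four terms have the following meanings.

1. The term $1/2$ is the ordinary *sampling error*. For $\kappa=1$ and $c=0$ it is the only term, since the sample mean of $f(X_1)$ attains it for all $d$ and $N$.

2. The term $2/(d+2)$ is the *ratchet error*. A drift of size one that oscillates on spatial scale $h$ and time scale $h^2$ can transport mass at a speed of order $h$, and that speed depends on $\kappa$. Encounters between different paths give information of order $H^2h^{d+2}$ about it. A single path would normally also detect it, giving total information of order $Hh^2$. The proof of Proposition 3 removes this second source.

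3. The term $1/\kappa^2$ is the *coverage error*. Real paths stay within about $\sqrt{2\log H}$ of the origin. What-if paths leave that region with probability $H^{-1/\kappa^2+o(1)}$.

4. The term $\nu/2$ is the *observation error*. A ratchet can operate entirely between two observation times.

For example, take a 10% rise in volatility and $N\ge H$. The exponent is $1/2$ in dimensions one and two, $2/5$ in dimension three, and $1/51$ in dimension 100.

## 4 Application to Scenario Generation and Policy Selection

Algorithm 1 returns a number. The next result gives a fitted equation from which what-if paths can be simulated.

**Corollary 1.** *In the setting of Theorem 1, fix $0<\gamma<\gamma_*$ and $A>0$. Let $(f_j,c_j)$ be at most $H^A$ given pairs of 1-Lipschitz payoffs and controls in $\mathcal M$, with values $\theta_j$. There is an estimator $\check\mu\in\mathcal M$ such that, for large $H$ and every $\mu\in\mathcal M$,*
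$$\mathbb P\Big(\max_j|\theta_j(\check\mu)-\theta_j(\mu)|\le H^{-\gamma}\Big)\ge1-H^{-A}.$$
*On this event, the best pair under $\check\mu$ is within $2H^{-\gamma}$ of the best pair under $\mu$.*

*Proof.* Take $\gamma<\gamma'<\gamma_*$ and split the paths into $\lceil C\log H\rceil$ groups. By Proposition 1 and Markov's inequality, each group estimates each $\theta_j(\mu)$ within $H^{-\gamma'}$ with probability at least $3/4$. For large $C$, Hoeffding's inequality and a union bound show that all the medians over groups have this accuracy with probability at least $1-H^{-A}$.

Fix a countable subset of $\mathcal M$ whose image under $(\theta_j)_j$ is dense in the image of $\mathcal M$. Let $\check\mu$ be its first element whose maximal distance to the medians is within $H^{-\gamma'}$ of the infimum. The resulting error is at most $3H^{-\gamma'}\le H^{-\gamma}$. ∎

## 5 Conclusions

For additive noise of known constant covariance and bounded drift, what-if analysis is possible without recovering the drift, and Theorem 1 gives its exact exponent. In dimension three and above, it is strictly harder than estimating the same payoff in the observed world.

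Several questions remain. The lower bounds carry over to any larger model, but the upper bound does not cover an unknown state-dependent diffusion matrix or path-dependent payoffs. For Lipschitz drifts we have not shown that $6/(d+6)$ is attained. Our ratchets depend on time, so autonomous equations may admit a better rate. Finally, the results are statistical, and we make no claim about computational cost.

## Appendix A. Proof of Proposition 1

Throughout, $H$ is large and $\Delta\le H^{-2\gamma}$. We write $A\preceq A'$ if, for every $\varepsilon>0$,
$$A\le C_\varepsilon(H\omega)^\varepsilon A'.$$
Here $\omega$ is taken at the point where the two sides are evaluated. We use the product of the two values when there are two points, and omit $\omega$ when there is none. Constants do not depend on $\mu,c,f,N$ or $H$.

The exponent $\alpha\in(0,1)$ may be taken arbitrarily close to one. Since $r\ge H^{-\gamma/2}$, a bound by $r^\alpha$ for every $\alpha$ is a bound $\preceq r$.

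*Overview.* Lemma 1 collects kernel estimates. Lemma 2 replaces $\mu$ by the drift $\bar\mu$ that grid data estimate without bias. Lemma 3 controls the pilot. Lemma 4 expands $\theta(\bar\mu)$ around the pilot, and Lemma 5 shows that the corrections estimate the terms of this expansion. Proposition 1 follows by adding the bounds of Lemmas 2, 4 and 5.

### A.1 Gaussian estimates

A *forward envelope* for $v$ is a multiple of $t^{-d/2}\omega^{-a}$ with $0<a\le1/v$. A *backward envelope* for $v$ is a multiple of $\omega^a$ with $0\le a<1/v$. For such a $W$ and $\tau=t'-t>0$ we have, respectively,
$$\int g_{v\tau}(x'-x)W(z)\,dx\lesssim W(z'),\qquad\int g_{v\tau}(x'-x)W(z')\,dx'\lesssim W(z).\tag{5}$$
The first holds because $W$ is proportional to $g_{t/a}$ and $g_{v\tau}\lesssim g_{\tau/a}$. For $W=\omega^a$, the second integral is at most a constant times $\exp\big(a|x|^2/(2(t'-av\tau))\big)$, and $t'-av\tau\ge t$.

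For every $v'>v$ we have $|\Gamma_v|\lesssim\tau^{-1/2}g_{v'\tau}$. Also, for small $\varepsilon$, $W\omega^\varepsilon$ is an envelope for some $v'>v$. Hence $F_v$ preserves bounds $\preceq W$ by forward envelopes, and $F_v^*$ preserves bounds by backward envelopes. This remains true with $|\Gamma_v|$ in place of $\Gamma_v$, and for pointwise $\|\cdot\|_2$ bounds.

The $k$-th iterate of either operator costs a factor $C^k/\sqrt{k!}$. So in an equation $\delta=\delta_0+F_v(\delta b)$ or $\delta=\delta_0+F_v^*(b\cdot\delta)$ with $b$ bounded, $\delta$ inherits the envelope bound of $\delta_0$. We call this *Gronwall's argument*.

Put $a_0=\min\{1,\kappa^{-2}\}$ and
$$\mathsf p=t^{-d/2}\omega^{-1},\qquad\mathsf q=t^{-d/2}\omega^{-a_0},\qquad\mathsf w=\mathsf q/\mathsf p.$$
Since $\gamma<a_0$, we have the following envelopes.

| | for $v=1$ | for $v=\kappa^2$ |
|---|---|---|
| forward | $\mathsf p,\ r\mathsf p$ | $\mathsf q,\ r\mathsf q$ |
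| backward | $\mathsf w,\ r\mathsf w,\ r^2\mathsf w$ | $1,\ r,\ r^2$ |

For each $t$ and small $\varepsilon$,
$$\int r^2\mathsf q\,\omega^\varepsilon dx\lesssim H^{-\gamma},\qquad\int t^{d/2}r^4\mathsf q^2\omega^\varepsilon dx\lesssim H^{-2\gamma}.\tag{6}$$

Let $\lambda=\sqrt{t(1-t)}$. Call $w$ *regular with envelope* $W$ if $|w|\preceq W$ and, for every $\alpha$,
$$|w(z)-w(z')|\preceq(|z-z'|_*/\lambda)^\alpha W(z)\quad\text{whenever }|z-z'|_*\le c_0\lambda.$$
The constant $c_0>0$ may depend on $\varepsilon$. Products of regular functions are regular, with the product envelope.

**Lemma 1.** *(a) Let $w$ be regular with envelope $W$. Then $\Phi=w$ satisfies*
$$|\Phi(z)-\Phi(z')|\le|z-z'|_*^\alpha\big(\Psi(z)+\Psi(z')\big)\quad\text{for all }z,z',\tag{7}$$
*with $\Psi\preceq\lambda^{-\alpha}W$. For $\tau=\pm(t_0-t)$ and any $v'>v$, the function $\Phi(z)=\Gamma_v(\pm(z_0-z))w(z)$ satisfies (7) with*
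$$\Psi\preceq(\lambda^{-\alpha}+\tau^{-\alpha/2})\,\tau^{-1/2}g_{v'\tau}(x_0-x)\,W\,\mathbf 1_{\tau>0}.$$

*(b) For $|b|\le B+1$, the functions $p_b,\ 1/p_b,\ q_b,\ \nabla u_b$ are regular with envelopes $\mathsf p,\ 1/\mathsf p,\ \mathsf q,\ 1$. For $p_b$, one may replace $\lambda$ by $\sqrt t$.*

*Proof.* (a) Suppose $|\Phi(z)|\le E(z)$, and $\Phi$ varies by at most $(|z-z'|_*/s(z))^\alpha E(z)$ within distance $s(z)$ of $z$. Then (7) holds with $\Psi=Es^{-\alpha}$, because when $|z-z'|_*$ exceeds both radii we can bound the two values separately.

By the mean value theorem, $\Gamma_v$ has this property with $s=c_0\sqrt\tau$ and $E=C\tau^{-1/2}g_{v'\tau}$. The property passes to products, with the smaller radius. This proves (a). It also shows that $\Gamma_v$ alone satisfies (7) with $\Psi\lesssim\tau^{-(1+\alpha)/2}g_{v'\tau}$.

(b) The upper bounds on $p_b,q_b,\nabla u_b$ follow from (3) and Gronwall's argument. Insert (7) for $\Gamma_v$ into (3), and use (5) and the integrability of $\tau^{-(1+\alpha)/2}$. This shows that the integral terms are $\alpha$-Hölder with the stated envelopes. The first terms in (3) are explicit and vary on the scales $\sqrt t$, $\sqrt t$ and $\sqrt{1-t}$. Within distance $c_0\sqrt t$, the weight $\omega$ changes by a factor of at most $C\omega^\varepsilon$. This proves regularity of these three functions.

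For the lower bound, Girsanov's theorem and Jensen's inequality under the Brownian bridge give
$$\log\frac{p_b(t,x)}{g_t(x)}\ge-(B+1)\int_0^t\mathbb E\Big[\frac{|x-W_s|}{t-s}\,\Big|\,W_t=x\Big]ds-C\ge-C(1+|x|).$$
Thus $1/p_b\preceq1/\mathsf p$, and regularity of $1/p_b$ follows. ∎

### A.2 The effect of the grid

Let $\bar p(t,x)=p_\mu(\lfloor t\rfloor,x)$ and $\bar\mu(t,x)=\mathbb E[V_t\mid\bar X_t=x]$. The latter is defined for all $x$ through the transition function, and $|\bar\mu|\le B$. From now on $p,q,u$ denote $p_{\bar\mu},q_{\bar\mu},u_{\bar\mu}$.

**Lemma 2.** *We have $|\theta(\mu)-\theta(\bar\mu)|\preceq H^{-\gamma}$. On $\mathcal D$,*
$$\mathsf p\preceq\bar p\preceq\mathsf p,\qquad|\bar p-p|\preceq H^{-\gamma}t^{-1/2}\mathsf p.$$

*Proof.* By Girsanov's theorem and Pinsker's inequality over one step,
$$\bar\mu(z)=\int S(z,z')\mu(z')\,dz'+O(\sqrt\Delta),\qquad S(z,z')=\Delta^{-1}\mathbf 1_{\lfloor t\rfloor=\lfloor t'\rfloor}\,g_{t'-\lfloor t\rfloor}(x'-x).$$
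In either variable, $S$ integrates to one and $S\,|z-z'|_*^\alpha$ integrates to $O(\Delta^{\alpha/2})$. So every $\Phi$ satisfying (7) obeys
$$\Big|\int\Phi\cdot(\mu-\bar\mu)\Big|\lesssim\Delta^{\alpha/2}\int\Psi+\sqrt\Delta\int|\Phi|.$$
Taking $\Phi=q_\mu\nabla u$ and using (4) proves the first claim.

Taking $\Phi=\Gamma_1(z_0-\cdot)p_\mu$ gives $|F_1(p_\mu(\mu-\bar\mu))|\preceq H^{-\gamma}\mathsf p$. Since
$$p_\mu-p=F_1(p_\mu(\mu-\bar\mu))+F_1((p_\mu-p)\bar\mu),$$
Gronwall's argument yields $|p_\mu-p|\preceq H^{-\gamma}\mathsf p$. On $\mathcal D$ we have $\Delta/t\le H^{-\gamma}$, so Lemma 1(b) compares $\bar p$ with $p_\mu$ and gives the remaining claims. ∎

We also need a variance inequality. For deterministic $\phi$ supported in $\mathcal D$ and bounded deterministic $b$,
$$\mathbb E\Big|\int_0^1\phi(t,\bar X_t)\cdot\big(V_t-b(t,\bar X_t)\big)dt\Big|^2\lesssim\int|\phi|^2\bar p.\tag{8}$$
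Indeed, $V_t$ is the Brownian increment divided by $\Delta$, plus a bounded term. The bounded terms are handled by the Cauchy–Schwarz inequality. The Brownian part is a stochastic integral of the step averages of $\phi$, so Itô's isometry and Jensen's inequality apply.

### A.3 The pilot

Put $\beta=\bar\mu-\hat\mu$, which is bounded.

**Lemma 3.** *Let $w$ be deterministic and regular with envelope $W$. If $W$ and $rW$ are forward envelopes for $v$, then $\|F_v(w\beta)\|_2\preceq rW$ for scalar $w$. If they are backward envelopes for $v$, then $\|F_v^*(w\cdot\beta)\|_2\preceq rW$ for vector $w$.*

*Proof.* *Step 1: one good cube.* At the point witnessing that $Q$ is good, $\omega\le H$ and $\ell_Q\le\sqrt t/\log H$. Hence $t$ and $\omega$ vary by bounded factors on the parent of $Q$. By maximality, $\ell_Q\asymp r$ on $Q$. Also $Q\subset\mathcal D$, and there are finitely many good cubes.

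Let $\pi_Q=\int_Q\bar p$ and $\sigma=2/\gamma-d-2>0$. By Lemma 2,
$$(n\pi_Q)^{-1}\preceq t^{d/2}r^\sigma.\tag{9}$$
Define
$$\mu_Q=\pi_Q^{-1}\int_Q\bar p\,\bar\mu,\qquad\xi_Q=\frac{Z_Q-\mu_QO_Q}{\pi_Q},\qquad\zeta_Q=\frac{O_Q}{\pi_Q}-1.$$
Both $\xi_Q$ and $\zeta_Q$ are centered. The occupation time $T_Q=\int\mathbf 1_Q(t,\bar X_t)dt$ of one path has mean $\pi_Q$ and is at most $\ell_Q^2\le1$. Therefore $\|\zeta_Q\|_2^2\le\ell_Q^2/(n\pi_Q)\preceq r^2$.

The contribution of one path to $Z_Q-\mu_QO_Q$, before averaging, is $O(T_Q)$ plus a martingale with bracket $O(T_Q)$. By the Burkholder–Davis–Gundy inequality, its moment of order $2k$ is $\lesssim\pi_Q$. Rosenthal's inequality and (9) give
$$\mathbb E|\xi_Q|^{2k}\lesssim(n\pi_Q)^{-k}+(n\pi_Q)^{1-2k}\preceq r^{\sigma k}.$$
Fix an integer $k\ge2/\sigma$.

If $|\xi_Q|,|\zeta_Q|\le1/2$, the projection is inactive and $\hat\mu=\mu_Q+\xi_Q/(1+\zeta_Q)$ on $Q$. In the other cases $\hat\mu$ is bounded. Thus, always,
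$$|\hat\mu-\mu_Q-\xi_Q|\lesssim|\zeta_Q|+|\xi_Q|^k.$$
By Lemma 1(b), the relative oscillation of $\bar p$ on $Q$ is $\preceq r/\sqrt t$. So $\mu_Q$ differs from the unweighted average $\langle\bar\mu\rangle_Q$ by at most this order. Altogether, on $Q$,
$$\hat\mu=\langle\bar\mu\rangle_Q+\xi_Q+e_Q,\qquad\|\xi_Q\|_2\preceq1,\quad\|e_Q\|_2\preceq r/\sqrt t.\tag{10}$$

*Step 2: summation.* Each component of the quantity to be bounded at $z_0$ has the form $\int\Phi\cdot\beta$, with $\Phi$ as in the second part of Lemma 1(a). Let $\mathcal G$ be the union of the good cubes. By (10),
$$\int\Phi\cdot\beta=\int_{\mathcal G^c}\Phi\cdot\bar\mu+\sum_Q\int_Q\Phi\cdot(\bar\mu-\langle\bar\mu\rangle_Q)-\sum_Q(e_Q+\xi_Q)\cdot\int_Q\Phi.$$
Off $\mathcal G$ we have $1\preceq(r/\sqrt t)^\alpha$. In the second term we may subtract from $\Phi$ its average on $Q$ and use (7). Split the $\xi_Q$ term into the regions $\sqrt\tau\le r$ and $\sqrt\tau>r$. In the first region, $1\le(r/\sqrt\tau)^\alpha$.

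Every contribution except the one from $\sqrt\tau>r$ is therefore bounded in $\|\cdot\|_2$, in the sense of $\preceq$, by
$$\int(\lambda^{-\alpha}+\tau^{-\alpha/2})\tau^{-1/2}g_{v'\tau}(x_0-x)\,r^\alpha W\omega^\varepsilon\,dz\preceq(rW)(z_0).$$
Here we used (5) and the fact that the time integral is bounded uniformly in $t_0$.

For the remaining contribution, put $\Phi'=\Phi\mathbf 1_{\sqrt\tau>r}$. Apply (8) to the function equal to $\pi_Q^{-1}\int_Q\Phi'$ on each $Q$, and then use (9) and Cauchy–Schwarz. The variance is at most a constant times
$$\sum_Q\frac{|\int_Q\Phi'|^2}{n\pi_Q}\preceq\int t^{d/2}r^{d+2}|\Phi'|^2\preceq\int\tau^{-\alpha}g_{v'\tau/2}(x_0-x)\,t^{d/2}r^{2\alpha}W^2\omega^\varepsilon\,dz.$$
The last step uses $|\Gamma_v|^2\lesssim\tau^{-1-d/2}g_{v'\tau/2}$ and $r^{d+2}\le r^{2\alpha}\tau^{1+d/2-\alpha}$.

In the forward case $t^{d/2}(rW)^2$ is a forward envelope for $v/2$. In the backward case $(rW)^2$ is a backward envelope for $v/2$. By (5), the variance is $\preceq(rW)^2(z_0)$. ∎

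### A.4 The second-order expansion

Put $m=p\beta$.

**Lemma 4.** $\displaystyle\mathbb E\Big|\theta(\bar\mu)-\theta(\hat\mu)-\int L\cdot m-\iint m(z)^\top K(z,z')m(z')\Big|\preceq H^{-\gamma}.$

*Proof.* Write $F=F_{\kappa^2}$, $\delta p=p-\hat p$, $\delta q=q-\hat q$ and $\delta u=u-\hat u$. Subtracting two copies of (3) gives
$$\begin{aligned}
\delta p&=F_1m+F_1(\delta p\,\hat\mu),\\
\delta q&=F(q\beta)+F\big(\delta q(\hat\mu+c)\big),\\
\nabla\delta u&=F^*(\beta\cdot\nabla u)+F^*\big((\hat\mu+c)\cdot\nabla\delta u\big).
\end{aligned}$$
Let $\eta=q-\rho p=\delta q-\rho\,\delta p$. By Lemma 1, $\rho\preceq\mathsf w$. Lemma 3 and Gronwall's argument give
$$\|\delta p\|_2\preceq r\mathsf p,\qquad\|\delta q\|_2+\|\eta\|_2\preceq r\mathsf q,\qquad\|\nabla\delta u\|_2\preceq r.\tag{11}$$

Define $D=F(\rho m)-\rho F_1m$. We have the identities
$$\rho m=q\beta-\eta\beta,\qquad\nabla\hat u=\nabla u-\nabla\delta u,\qquad\rho\nabla\hat u=\frac qp\nabla u-\frac\eta p\nabla u-\rho\nabla\delta u.$$
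Apply Lemma 3 to the first term on each right-hand side, and (11) to the others. This yields
$$\|D\|_2\preceq r\mathsf q,\qquad\|F^*(\beta\cdot\nabla\hat u)\|_2\preceq r,\qquad\|F_1^*(\rho\beta\cdot\nabla\hat u)\|_2\preceq r\mathsf w.\tag{12}$$

By (4),
$$\theta(\bar\mu)-\theta(\hat\mu)=\int L\cdot m+\int\eta\,\beta\cdot\nabla\hat u.$$
With $e=\eta\beta+\delta q(\hat\mu+c)$, the equations for $\delta p$ and $\delta q$ give $\eta=D+Fe-\rho F_1(\delta p\,\hat\mu)$. Also $\beta=m/\hat p-\beta\,\delta p/\hat p$. Hence
$$\int\eta\,\beta\cdot\nabla\hat u=\int\frac{D\,m\cdot\nabla\hat u}{\hat p}-\int\frac{D\,\delta p\,\beta\cdot\nabla\hat u}{\hat p}+\int e\cdot F^*(\beta\cdot\nabla\hat u)-\int\delta p\,\hat\mu\cdot F_1^*(\rho\beta\cdot\nabla\hat u).$$
The first term is $\iint m^\top Km$. By (11), (12) and Cauchy–Schwarz, each of the other integrands has expected absolute value $\preceq r^2\mathsf q$. Now apply (6). ∎

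### A.5 Bias and variance of the corrections

**Lemma 5.** *Conditionally on fold 0, and uniformly in it,*
$$\mathbb E\Big|\hat\theta-\theta(\hat\mu)-\int L\cdot m-\iint m^\top Km\Big|\preceq H^{-\gamma}.$$

*Proof.* Write $r'=r(z')$, and similarly $\mathsf p',\mathsf w'$. Let $\tau=t'-t$. By Lemma 1,
$$|L|\preceq\mathsf w,\qquad|K|\preceq\big(\mathsf w|\Gamma_{\kappa^2}|+\mathsf w'|\Gamma_1|\big)/\mathsf p'.\tag{13}$$

*Bias.* On $\mathcal D$, the mean of $M_j$ has density $\bar m=\bar p\beta$. Lemma 2 and $\mathbf 1_{\mathcal D^c}\le(r^2/t)^\alpha$ give
$$|\bar m\mathbf 1_{\mathcal D}-m|\preceq(r^2/t)^\alpha\mathsf p.$$
So the linear term has bias $\preceq H^{-\gamma}$, by (6).

The indicator of the omitted short time lags is at most $(r^2+r'^2)^\alpha\tau^{-\alpha/2}$. Since $t'\ge t$, the integrand in the bilinear bias is
$$\preceq\big(\mathsf q|\Gamma_{\kappa^2}|+\mathsf p\,\mathsf w'|\Gamma_1|\big)(r^2+r'^2)(t^{-\alpha}+\tau^{-\alpha/2}).$$
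Integrate over $x'$ using the backward bound in (5), and then over $x$ using (6). The time integrals converge, and the result is $\preceq H^{-\gamma}$.

*Variance.* Center $M_1$ and $M_2$. This produces three linear terms and one term in which both measures are centered.

By (13) and (5), the test function in each linear term is $\preceq\mathsf w\mathbf 1_{\mathcal D}$. On $\mathcal D$ we have $r\le1$ and
$$(H\mathsf p)^{-1}=t^{d/2}r^{2/\gamma}\le t^{d/2}\min\{r^4,r^{d+2}\}.\tag{14}$$
By (8), each linear term has variance $\lesssim H^{-1}\int|\phi|^2\bar p$, where $\phi$ is its test function. Since $H^{-1}\mathsf w^2\mathsf p=\mathsf q^2/(H\mathsf p)$, this is $\preceq H^{-2\gamma}$ by (14) and (6).

Applying (8) twice bounds the variance of the last term by $CH^{-2}\iint|K^\circ|^2\bar p(z)\bar p(z')$. On the support of $K^\circ$ we have $(rr')^d\le\tau^{d/2}$ and $\tau\ge H^{-2\gamma}$. By (13) and (14), the integrand, including the factor $H^{-2}$, is
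$$\preceq\tau^{-1}t^{d/2}r^2r'^2\big(\mathsf q^2g_{v_1\tau/2}+\mathsf p^2\mathsf w'^2g_{v_2\tau/2}\big)(x'-x)$$
for any $v_1>\kappa^2$ and $v_2>1$. The functions $r^2$ and $r^2\mathsf w^2$ are backward envelopes for $\kappa^2/2$ and $1/2$. Integration over $x'$ therefore leaves $\tau^{-1}t^{d/2}r^4\mathsf q^2$. The integral over $\tau$ costs a factor $\log H$, and (6) gives $\preceq H^{-2\gamma}$. ∎

## Appendix B. Proofs of the Lower Bounds

We use the method of two fuzzy hypotheses (Tsybakov, 2009, Section 2.7). Suppose two priors give data laws within $1/2$ in total variation. Suppose also that, under prior $i$, $\theta$ lies within $\delta/4$ of a number $\theta_i$ with probability at least $7/8$, where $|\theta_1-\theta_0|\ge\delta$. Then the minimax risk is at least $\delta/32$. This follows by testing according to which $\theta_i$ is nearer to $\hat\theta$.

### B.1 Proof of Proposition 2

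The constant drifts $0$ and $H^{-1/2}e_1/2$ give $\mathcal R(H,\infty)\gtrsim H^{-1/2}$, by Girsanov's theorem and Pinsker's inequality.

Next let $x_*=\sqrt{2\log(4H)}$, and compare $0$ with $\mu=Be_1\mathbf 1_{x_1>x_*}$. The two solutions agree until the first coordinate reaches $x_*$. This has probability at most $1/(4H)$ for each path, so the data laws are within $1/4$. Under $\mu$, the first coordinate of $Y$ is at least $\kappa W^1$. Hence
$$\theta(\mu)-\theta(0)\ge B\int_0^1\mathbb P(\kappa W^1_t>x_*)\,dt=H^{-1/\kappa^2+o(1)}.\qquad∎$$

### B.2 Proof of Proposition 3

Fix a small $\varepsilon>0$, and then a large integer $K$. Constants may depend on both. Define
$$h^{(d+2)(1-4\varepsilon)}=H^{-2},\qquad\tau=h^{2-2\varepsilon},\qquad R=h^{1-2\varepsilon},\qquad J=\lceil K\log_2(1/h)\rceil.$$
Choose $T\asymp h^{2-6\varepsilon}$ with $1/(2T)$ an integer. Thus $h^2\ll\tau\ll R^2\ll T$, with polynomial gaps. A quantity is *negligible* if it is $O(h^A)$ for every $A$.

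*Step 1: one cell.* For $0\le t\le\tau$, set
$$\psi(t,x)=h^{1+d+K}\partial_1^Kg_{h^2+\tau-t}(x),\qquad\chi=\psi e_1/h.$$
Then
$$\partial_t\psi+\tfrac12\nabla^2\psi=0,\qquad|\nabla\psi|+|\chi|\lesssim e^{-|x|^2/8\tau},\qquad|\psi(0,\cdot)|\lesssim h^{\varepsilon K},\qquad\int_0^\tau\!\!\int\psi^2\gtrsim h^{d+4},\tag{15}$$
where $\nabla^2$ is the Laplacian.

Choose $j$ uniformly from $\{0,\dots,J-1\}$. Give each dyadic subinterval of $[0,\tau)$ of length $2^{-j}\tau$ an independent uniform sign. Let $U(t)$ equal this sign on the left half of the subinterval and zero on the right half. Let $U'(t)$ equal it on the right half and zero on the left.

Write $[t]$ for the left endpoint of the dyadic interval of length $2^{-J}\tau$ containing $t$. Two times in different such intervals are separated at exactly one level. Therefore
$$\mathbb E[U(s)U'(t)]=J^{-1}\mathbf 1_{s<[t]}\qquad\text{for all }s,t.\tag{16}$$

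For an amplitude $A$ and a sign $\varsigma$, the drift of one cell is
$$b=A\,(U\nabla\psi+\varsigma U'\chi)-\varsigma A^2J^{-1}\psi\chi.\tag{17}$$

Fix a small $a\in(0,1]$. There are probability measures $\nu_0,\nu_1$ on $[-a,a]$, each with mass at least $1/2$ at zero, whose moments agree through order $K$ except for
$$\int A^2\,d(\nu_1-\nu_0)=:\delta_2>0.$$
To construct them, solve the Vandermonde system for a signed measure of total mass zero on $K+1$ points. Then scale its positive and negative parts, and add atoms at zero.

Under hypothesis $i\in\{0,1\}$, the sign $\varsigma$ is uniform, $A\sim\nu_i$ if $\varsigma=1$, and $A\sim\nu_{1-i}$ if $\varsigma=-1$. The pair $(A,\varsigma)$ is independent of $(U,U')$. The difference of expectations of any function under the two hypotheses is the integral of its $\varsigma$-odd part against $\nu_1-\nu_0$. In a power series in $A$, only order two and orders above $K$ survive.

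*Step 2: the likelihood of one cell.* Consider $m$ paths with volatility $k\in\{1,\kappa\}$, driven by (17) for time $\tau$ from arbitrary starting points. Their likelihood relative to driftless motion is a stochastic exponential, and it is an entire $L^2$-valued function of $A$.

For complex $|A|\le(m\tau)^{-1/2}$ we have $|A|h\le1$, so $|b|\lesssim|A|$. The squared $L^2$ norm of the likelihood is then at most $\exp(Cm\tau|A|^2)\le C'$. By Cauchy's estimate, the coefficient of $A^l$ has norm
$$\lesssim(m\tau)^{l/2},\quad\text{uniformly in }l.\tag{18}$$

For $m=1$, expand the exponential in iterated Itô integrals and average over $(U,U')$. By (16), the $\varsigma$-odd part of the coefficient of $A^2$, at $\varsigma=1$, is
$$\Xi_k=\frac1J\int_0^\tau\Big(\frac1{k^2}\int_0^{[t]}\nabla\psi\cdot dW-\frac1k\psi\Big)\chi\cdot dW_t,\tag{19}$$
where all fields are evaluated along $x+kW$.

For $k=1$, Itô's formula and the heat equation in (15) give
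$$\int_0^{t}\nabla\psi\cdot dW=\psi(t,x+W_t)-\psi(0,x).$$
Thus the two terms in (19) cancel, apart from $\psi(0,x)$ and an integral over $[[t],t]$. Uniformly in $x$,
$$\|\Xi_1\|_2\lesssim h^{\varepsilon K}+2^{-J/2}\lesssim h^{\varepsilon K}.\tag{20}$$

Let $\Lambda_i$ be the mixture likelihood of $m$ paths under hypothesis $i$, with $k=1$. The atom at zero gives $\Lambda_i\ge1/2$, so $\mathrm{KL}(\Lambda_1\|\Lambda_0)\le2\|\Lambda_1-\Lambda_0\|_2^2$.

- If $m=1$, moment matching, (18) and (20) give $\|\Lambda_1-\Lambda_0\|_2\lesssim h^{\varepsilon K}$.
- If $m\ge2$ and $m\tau\le1/4$, moment matching and (18) give $\|\Lambda_1-\Lambda_0\|_2\lesssim m\tau$.
- If $m\tau>1/4$, the bound $\Lambda_0\ge1/2$, convexity and Girsanov's theorem give $\mathrm{KL}(\Lambda_1\|\Lambda_0)\le\log2+Cm\tau\lesssim(m\tau)^2$.

In all cases,
$$\mathrm{KL}(\Lambda_1\|\Lambda_0)\lesssim m(m-1)\tau^2+mh^{2\varepsilon K}.\tag{21}$$

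*Step 3: the priors.* Divide $[1/2,1]$ into blocks of length $T$. The drift is zero except during the last $\tau$ units of each block, which we call its *active phase*. In each active phase, the drift is the sum of independent copies of (17) centered at the points of $R\mathbb Z^d$. Different phases are independent. By (15), this drift lies in $\mathcal M$ if $a$ is small.

The *cells* are the cubes of side $R$ centered at these points. In an *idealized* dynamics, a path feels only the copy belonging to the cell where it began the phase. A path begins at distance at least $R/2$ from every other center, and it moves by $R/4$ with negligible probability. By (15), the expected squared difference between the two drifts along the path is negligible.

Girsanov's theorem now shows that, for every realization, the true and idealized path laws are negligibly close at both volatilities. So are the values of $\theta$, which is the expected integral of the first drift coordinate. We may therefore work with the idealized dynamics.

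For any bounded adapted drift and $t\ge1/2$, Girsanov's theorem and Hölder's inequality give
$$\mathbb P(\text{a path lies in a given cell at time }t)\lesssim R^{d(1-\varepsilon)}.\tag{22}$$

Given the data before an active phase, the groups of paths in different cells are independent under each mixture. Given the environment, different paths are independent. The chain rule, (21) and (22), summed over at most $1/\tau$ phases, bound the KL divergence between the two data laws by
$$C\big(H^2\tau R^{d(1-\varepsilon)}+Hh^{2\varepsilon K}/\tau\big).$$
Since $\tau R^{d(1-\varepsilon)}\le h^{(d+2)(1-3\varepsilon)}$, this tends to zero when $K$ is large.

*Step 4: concentration of $\theta$.* Under volatility $\kappa$, we have $\theta=\sum_l\int q_l(x)D_l(x)\,dx$. Here $q_l$ is the density at the start of active phase $l$, and $D_l(x)$ is the mean displacement of the first coordinate during that phase. Note that $|D_l|\lesssim\tau$.

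The density $q_l$ depends only on earlier phases. The restrictions of $D_l$ to different cells are independent, and its prior mean $\bar D_i$ is periodic. Each active phase follows free motion for time $T-\tau\gg R^2$. So the starting position modulo $R\mathbb Z^d$ is uniform up to a negligible error.

Given the earlier phases, the $l$-th summand therefore has mean $R^{-d}\int_{\rm cell}\bar D_i$, up to a negligible error. By (22), its conditional variance is $\lesssim\tau^2R^{d(1-\varepsilon)}$. Summing these martingale differences gives
$$\|\theta-\theta_i\|_2\lesssim h^{(d+2)(1-3\varepsilon)/2},\qquad\theta_i:=\frac1{2TR^d}\int_{\rm cell}\bar D_i.\tag{23}$$

*Step 5: separation.* Let $Y=x+\kappa W$ and $\psi_t=\psi(t,\cdot)$. By moment matching and (18),
$$\bar D_1(x)-\bar D_0(x)=\delta_2\,\mathbb E[\kappa W^1_\tau\,\Xi_\kappa]+O(\tau^{K/2}).$$
Itô's isometry evaluates the expectation. Replacing $[t]$ by $t$ in the result, we get
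$$\bar D_1(x)-\bar D_0(x)=\frac{\delta_2}{Jh}\int_0^\tau\mathbb E\Big[\Big(\frac1\kappa\int_0^t\nabla\psi\cdot dW-\psi_t(Y_t)\Big)\psi_t(Y_t)\Big]dt+O(h^{\varepsilon K}).$$
Integrate over the central cell. By (15), extending the integral of the main term to $\mathbb R^d$ has negligible cost.

Lebesgue measure is invariant for $Y$, and $\psi_s=g_{t-s}*\psi_t$ for $s<t$. The martingale representation of $\psi_t(Y_t)$ and Plancherel's identity give
$$\begin{aligned}
\int\mathbb E\Big[\frac{\psi_t(Y_t)}\kappa\int_0^t\nabla\psi\cdot dW\Big]dx
&=\int_0^t\!\!\int\nabla\psi_s\cdot\nabla(g_{\kappa^2(t-s)}*\psi_t)\,dx\,ds\\
&=\frac2{1+\kappa^2}\int\big(\psi_t^2-\psi_0\,(g_{\kappa^2t}*\psi_t)\big)\,dx.
\end{aligned}$$
The term containing $\psi_0$ is $O(h^{\varepsilon K})$. Hence
$$\int_{\rm cell}(\bar D_1-\bar D_0)=\frac{\delta_2}{Jh}\cdot\frac{1-\kappa^2}{1+\kappa^2}\int_0^\tau\!\!\int\psi^2+O(h^{\varepsilon K-1}).$$
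For $\kappa\ne1$ and large $K$, (15) yields
$$|\theta_1-\theta_0|\gtrsim h^{1+(2d+6)\varepsilon}/\log(1/h).$$
For small $\varepsilon$, this dominates (23). Thus $\mathcal R(H,\infty)\ge H^{-2/(d+2)-O(\varepsilon)}$, and the first claim follows.

*Step 6: Lipschitz drifts.* Multiply the amplitude $A$ by $h$, and define $h$ instead by $h^{(d+2)(1-4\varepsilon)+4}=H^{-2}$. Spatial derivatives of $\nabla\psi$ and $\chi$ cost a factor $1/h$, so the drift is $B$-Lipschitz for small $a$.

Separate the cases in Step 2 at $m\tau h^2=1/4$. The first term of (21) then gains a factor $h^4$, and the KL divergence still tends to zero. The separation gains a factor $h^2$, and (23) gains a factor $h$. For $d>6$ the separation still dominates. It is of order $h^{3+O(\varepsilon)}=H^{-6/(d+6)-O(\varepsilon)}$. ∎

### B.3 Proof of Proposition 4

The drifts will depend on and act on the first coordinate only, so we take $d=1$. Fix a small $\varepsilon$ and a large $K$. Put $h=\Delta^{1/2+\varepsilon}$, and use *negligible* as before.

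*Step 1: a travelling wave.* For $k\in\{1,\kappa\}$, consider
$$dZ_t=a\cos(Z_t-t)\,dt+k\,dW_t,\qquad t\in[0,1],$$
with $Z_0$ uniform on $[0,2\pi)$. By Girsanov's theorem, $\varphi_k(\zeta,a)=\mathbb E e^{i\zeta(Z_1-Z_0)}$ is entire. The mean displacement is $d_ka^2+O(a^3)$, and one iteration of Duhamel's formula gives
$$d_k=\frac12\int_0^1(1-s)\,e^{-k^2s/2}\sin s\,ds.$$
This is strictly decreasing in $k$, so $d_\kappa\ne d_1$.

A *pulse* with parameters $(s,y)$ is this equation with $a=hy$, rescaled by $\ell=hs$ in space and by $\ell^2$ in time. Its drift has size $y/s$.

*Step 2: the two drifts.* For a finite set $S$, write $P_j(S)=\sum_{s\in S}s^j$. The map from $K$ distinct points to $(P_1,\dots,P_K)$ is a local diffeomorphism. So there are $K$-point sets $S_0,S_1\subset(1,2)$ whose power sums through order $K$ differ only at order one. Likewise there are $K$-point sets $E_0,E_1\subset(0,B)$ whose power sums differ only at order two. Put
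$$\delta=\big(P_1(S_0)-P_1(S_1)\big)\big(P_2(E_1)-P_2(E_0)\big)\ne0.$$

Divide each observation interval into $2K^2+1$ equal parts. In each of the first $2K^2$ parts, the drift is zero except for one pulse at the end. Under $\mu_i$, the pulse parameters run through the two lists $S_0\times E_i$ and $S_1\times E_{1-i}$. In the last part, $\mu_0$ is zero and $\mu_1$ is a constant producing the displacement $-d_1\delta h^3$. Both drifts lie in $\mathcal M$ for large $N$.

*Step 3: the observed laws.* Let $|\xi|\le\Delta^{-1/2-\varepsilon/2}$. The characteristic function at $\xi$ of a pulse's displacement is a bounded $2\pi\ell$-periodic function of the starting point, with average $\varphi_1(\ell\xi,hy)$.

The pulse follows free motion for a time $v\asymp\Delta$. This multiplies the $n$-th Fourier coefficient by $e^{-(\xi+n/\ell)^2v/2}$, and the terms with $n\ne0$ have a negligible sum. So, uniformly in the starting point, the increment over one part has characteristic function
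$$e^{-\xi^2v/2}\varphi_1(\ell\xi,hy)$$
up to a negligible error. By the Markov property these factors multiply. The total duration of free motion before the pulses is the same under both drifts.

Expand $\log\varphi_1(\zeta,a)=\sum_{j,l}c_{jl}\zeta^ja^l$ near the origin, where $c_{12}=id_1$. Summed over the pulses, the difference between $\mu_1$ and $\mu_0$ is
$$\sum_{j,l}c_{jl}(h\xi)^jh^l\big(P_j(S_0)-P_j(S_1)\big)\big(P_l(E_1)-P_l(E_0)\big)=id_1\delta h^3\xi+O(\Delta^{\varepsilon K/2}).$$
The constant drift in the last part cancels the main term. For larger $|\xi|$, that last part bounds both characteristic functions by $e^{-c_0\Delta\xi^2}$.

By Fourier inversion, the two transition densities differ uniformly by $O(\Delta^{\varepsilon K/2-1})$. An increment exceeds one in absolute value with negligible probability, so the same bound holds in total variation. Over $N$ steps the distance is $O(\Delta^{\varepsilon K/2-2})$, which is at most $N^{-A}$ for large $K$.

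*Step 4: the what-if means.* At volatility $\kappa$, the phase at the start of each pulse is again uniform up to a negligible error. The same summation, applied to the mean displacement, shows that the pulses contribute a difference of $d_\kappa\delta h^3+O(h^{K+2})$ in each observation interval. Including the constant drift,
$$\theta(\mu_1)-\theta(\mu_0)=N\big((d_\kappa-d_1)\delta h^3+O(h^{K+2})\big).$$
The absolute value is of order $N^{-1/2-3\varepsilon}$. Since $\varepsilon$ is arbitrary, the proposition follows. ∎
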